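# How Many Ways Can a Mixture of Arbitrary Rank Be Separated?

Claude

*Autonomous unpublished manuscript*

**Abstract**—A mixing matrix without full column rank may admit many different sets of independent outputs. This paper bounds their number in terms of the rank alone. We consider any finite number of independent nonconstant sources, at most one of them Gaussian, mixed by a real matrix of rank $m$. Separations into $l$ nonzero independent outputs, $2\le l\le m$, are counted up to scaling, reordering, and continuous deformation. We prove that there are at most $\Gamma(lk+1)/\bigl(l!\,\Gamma(k+1)^l\bigr)$ classes, where $k=(m-1)/(l-1)$. Equality holds if and only if $k$ is an integer and, after proportional columns are merged, the matrix consists of $lk$ columns in general position. For every $m$, the bound is attained within a factor depending only on $l$. For fixed $l$ and large $m$, the largest number of maximum partitions with $l$ blocks has the same order of magnitude. When the number of outputs is as large as the matrix permits, both worst-case counts are $\bigl((1+o(1))\,m/(e\ln m)\bigr)^m$.

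**Index Terms**—Blind source separation, ill-conditioned case, independence, maximum partition, polynomial method.

## I. INTRODUCTION

Blind separation has an essentially unique solution when the mixing matrix has full column rank [4]. This paper measures how badly uniqueness can fail otherwise. The observations are

$$x=As,\tag{1}$$

where $s$ consists of $n$ independent nonconstant sources, at most one of which is Gaussian, and $A=[a_1,\dots,a_n]$ is real. After discarding redundant sensors and unobserved sources, we may assume that $A$ is $m\times n$, has rank $m$, and has no zero column. A separation matrix is an $l\times m$ matrix $B$ for which

$$y=Bx\tag{2}$$

has nonzero, mutually independent components.

Cao and Liu [2] characterized the partitions of the sources into groups that can be separated by (2). Li and Wang [3] studied the sequential extraction of such groups. Both papers observed that the partition need not be unique. Liu, Hu, and Zhang [1] gave a sufficient condition for the maximum partition to be unique. For other matrices, they proposed restarting a gradient method and counting the classes of outputs that appear. Identifiability results for overcomplete models, such as [5] and [6], concern the recovery of $A$. The ambiguity considered here remains even when $A$ is known.

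The procedure in [1] suggests a question: *how many classes can there be?* The user knows $m$ but not $n$, so the answer should depend only on $m$ and $l$. We show that the number of classes is at most

$$F(m,l)=\frac{\Gamma(lk+1)}{l!\,\Gamma(k+1)^l},\qquad k=\frac{m-1}{l-1},\tag{3}$$

and we find all matrices that attain this bound. In particular, when $k$ is an integer, the most ambiguous mixture has exactly $lk$ source directions, and every mixture with more directions has fewer classes.

We know of no earlier treatment of this question. The closest general tool is Bézout's inequality [7, Ch. 12]. Separation imposes bilinear equations on $l$ points of projective $(m-1)$-space, which gives the bound $(l(m-1))!/((m-1)!)^l$ on the number of components of ordered solutions. This agrees with $l!\,F(m,l)$ for $l=2$. For fixed $l\ge3$, its exponential order is $l^{lm}$, whereas the correct order is $l^{lm/(l-1)}$. Multinomial bounds also occur in Bollobás-type theorems for tuples of subspaces [8]. Those theorems concern subspaces whose sum is direct, which is not true of the subspaces arising here.

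The proof uses several established ideas. Products of linear forms serve as interpolation polynomials, as in Chung and Yao [9]. An inequality of Lubell's type [10] is obtained from a weak form of Macaulay's bound on the growth of ideals [11]. Huang and Wang [12] use a similar summation over degrees in the exterior algebra. The main additional ingredient is a weight on classes that allows one output to be removed at a time without losing sharpness.

Section II states the main theorem. Section III studies the subspaces attached to outputs, and Section IV proves the theorem through a stronger weighted inequality. Section V counts maximum partitions. Examples and concluding remarks follow in Sections VI and VII.

## II. SEPARATIONS AND THE NUMBER OF CLASSES

For a nonzero row vector $b$, define its *support* and *support space* by

$$S(b)=\{j: ba_j\ne0\},\qquad V(b)=\operatorname{span}\{a_j:j\in S(b)\}.$$

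The support is nonempty because $A$ has rank $m$. Also,

$$S(b)\cap S(b')=\emptyset\iff b'\text{ vanishes on }V(b).\tag{4}$$

*Definition 1:* An *$l$-separation* is a matrix $B$ with nonzero rows $b_1,\dots,b_l$ whose supports are pairwise disjoint. Two $l$-separations are *equivalent* if they are joined by a finite sequence of row scalings, row permutations, and continuous paths of $l$-separations. The number of equivalence classes is $N_l(A)$.

*Definition 2:* An *$l$-partition* is an unordered partition of $\{1,\dots,n\}$ into the supports of the rows of an $l$-separation. Their number is $P_l(A)$. A partition is *maximum* if no partition has more blocks.

Definition 2 describes the partitions of [1] and [2]. Definition 1 also allows some sources to be cancelled in all outputs.

*Remark 1:* The $l$-separations are exactly the separation matrices in (2). Disjoint supports clearly give independent outputs. Conversely, the Darmois–Skitovich theorem says that a source occurring in two independent linear forms is Gaussian [6, Th. 1.2]. Two independent outputs could therefore share only the single Gaussian source. That source would contribute a nonzero cross term to the logarithm of their joint characteristic function near the origin, which is impossible.

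If all sources have finite nonzero fourth cumulants of the same sign, then

$$\operatorname{Cum}(y_i,y_i,y_j,y_j)=\sum_t\operatorname{Cum}_4(s_t)\,(b_ia_t)^2(b_ja_t)^2$$

vanishes exactly when the two supports are disjoint. Thus $N_l(A)$ also counts the classes of zeros, with all rows nonzero, of cross-cumulant costs of the kind used in [1].

Throughout the paper, we write

$$M=m-1,\qquad q=l-1,\qquad k=M/q,\qquad D_q(M)=\frac{\Gamma(lk+1)}{\Gamma(k+1)^l}.$$

Then $lk=M+k$ and $F(m,l)=D_q(M)/l!$. Columns in $\mathbb R^m$ are *in general position* if any $m$ of them are linearly independent.

**Theorem 1:** Let $2\le l\le m$.

1) Every mixing matrix of rank $m$ satisfies $N_l(A)\le F(m,l)$.
2) Equality holds if and only if $k$ is an integer and, after keeping one column from each set of proportional columns, $A$ has exactly $lk$ columns and they are in general position.
3) Whether or not $k$ is an integer, some mixing matrix of rank $m$ satisfies $N_l(A)\ge F(m,l)/(2l^l)$.

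*Proof:* See Section IV.

*Remark 2:* If there are only finitely many $l$-separations up to scaling and order, each forms its own class, and Theorem 1 bounds their number. For $l=m$, we have $F(m,m)=1$, which is the classical uniqueness statement.

We record two estimates for later use. Let $\psi=\Gamma'/\Gamma$ and $h(x)=\psi(x+1)$. For a positive integer $t$, Gauss's multiplication formula gives

$$h(tx)=\ln t+\frac1t\sum_{j=1}^t\psi(x+j/t).\tag{5}$$

Since $\psi$ is increasing, the derivative of $\ln D_q(qk)$ with respect to $k$ is $l(h(lk)-h(k))\le l\ln l$. Hence

$$D_q(M)\le l^{lk},\qquad D_q(M)\le l^lD_q(q\lfloor k\rfloor).\tag{6}$$

## III. PROPERTIES OF SUPPORT SPACES

There are finitely many support spaces. Call one *minimal* if it properly contains no other.

**Lemma 1:** Two separations that differ in only one row are equivalent. If $b'\neq 0$ and $V(b')\subseteq V(b_i)$, then replacing the row $b_i$ of a separation by $b'$ gives an equivalent separation.

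*Proof:* If the two differing rows are proportional, use a scaling. Otherwise, the segment between them avoids zero, and every vector on it has support disjoint from those of the other rows. For the second statement, the other rows vanish on $V(b_i)$ and hence on $V(b')$. Now apply (4). ∎

It follows that $N_l(A)$ is finite. It also follows that all support spaces of a separation can be made minimal without enlarging any of them or changing the class.

**Lemma 2:** Let $A$ have rank $M+1$.

1) At most $\binom{M+d}{d}$ support spaces have dimension at most $d$.
2) The minimal support spaces satisfy

$$\sum_{V\text{ minimal}}\binom{M+\dim V}{\dim V}^{-1}\le1.\tag{7}$$

*Proof:* Let $R_d$ be the space of homogeneous polynomials of degree $d$ in the coordinates of $b$. Its dimension is $\binom{M+d}{d}$. For an index set $T$, put

$$f_T(b)=\prod_{j\in T}ba_j.$$

For each support space $V$, fix a row $b_V$ with $V(b_V)=V$ and a set $T_V\subseteq S(b_V)$ indexing a basis of $V$. Write $f_V=f_{T_V}$, so that $f_V(b_V)\ne0$. If $T$ indexes any basis of $V$, then

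$$f_T(b_U)\ne0\ \Longrightarrow\ T\subseteq S(b_U)\ \Longrightarrow\ V\subseteq U.\tag{8}$$

1) For $\dim V\le d$, multiply $f_V$ by a power of one of its factors to reach degree $d$. Order the spaces by dimension. By (8), the values of these polynomials at the points $b_U$ with $\dim U\le d$ form a triangular matrix with nonzero diagonal. The polynomials are therefore linearly independent in $R_d$.

2) Let $I_d$ be the degree-$d$ part of the ideal generated by the $f_V$ with $V$ minimal. Let $\nu_d$ be the number of minimal spaces of dimension $d$. At the $\nu_d$ corresponding points $b_V$, every element of $R_1I_{d-1}$ vanishes, by (8) and minimality. The generators of degree $d$ have a nonsingular diagonal evaluation matrix at those points. Hence

$$\dim I_d=\dim(R_1I_{d-1})+\nu_d.$$

Fix a monomial order. The space $I_{d-1}$ has $\dim I_{d-1}$ leading monomials, and their multiples by a variable are leading monomials of $R_1I_{d-1}$. Give the passage from exponent $\alpha$ to $\alpha+e_i$ the weight $\alpha_i+1$. Each monomial of degree $d-1$ sends total weight $M+d$, and each monomial of degree $d$ receives at most $d$. Therefore

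$$\dim(R_1I_{d-1})\ge\frac{M+d}{d}\dim I_{d-1}=\frac{\dim R_d}{\dim R_{d-1}}\dim I_{d-1}.$$

Consequently,

$$\frac{\nu_d}{\dim R_d}\le\frac{\dim I_d}{\dim R_d}-\frac{\dim I_{d-1}}{\dim R_{d-1}}.$$

Summing over $d\ge1$ proves (7). ∎

For a proper subspace $W\subset\mathbb R^m$, let $A/W$ consist of the nonzero images of the columns in $\mathbb R^m/W$. It has rank $m-\dim W$. The row vectors for $A/W$ are the vectors $b$ that vanish on $W$. Their supports are unchanged, and their support spaces become $(V(b)+W)/W$.

## IV. WEIGHTED INEQUALITY AND PROOF OF THEOREM 1

For an $l$-separation $B$, define

$$z_j(B)=M-\dim\sum_{i\ne j}V(b_i).$$

This number is nonnegative because $b_j$ vanishes on the sum. It is the number of degrees of freedom, apart from scale, available to the $j$th row when the other rows are fixed. Put $\theta_q=\ln(q+1)/q$, and give a class $K$ the weight

$$w(K)=\max_{B\in K}\sum_{j=1}^{q+1}e^{\theta_qz_j(B)}.$$

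Every class has weight at least $l$.

**Theorem 2:** Let $A$ have rank $M+1$, and let $1\le q\le M$. Its classes of $(q+1)$-separations satisfy

$$q!\sum_Kw(K)\le D_q(M).\tag{9}$$

The proof needs the following estimate.

**Lemma 3:** Let $2\le q\le M$ be integers, and let $k=M/q$. There is a number $\mu$ with $0\le\mu\le q(\theta_{q-1}-\theta_q)$ such that

$$\binom{M+r}{r}D_{q-1}(M-r)\le D_q(M)\,e^{-\mu(r-k)}\tag{10}$$

for all integers $1\le r\le M-q+1$. The inequality is strict unless $r=k$.

*Proof:* See Appendix.

*Proof of Theorem 2:* We use induction on $q$. In each class $K$, choose a separation $B_K$ attaining $w(K)$. Shrinking support spaces cannot decrease any $z_j$. By Lemma 1, we may therefore assume that all support spaces of $B_K$ are minimal.

Write $r_{K,i}$ for their dimensions, and put $z_{K,j}=z_j(B_K)$. Let $\mathcal V$ be the set of support spaces that occur in the chosen separations. Different rows of one separation have different support spaces, by (4).

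Suppose first that $q=1$. Two separations that share a support space are equivalent: Lemma 1 lets us make the corresponding rows equal, after which only one row can differ. Thus every $V\in\mathcal V$ occurs exactly once, and $\dim V\le M$. For $1\le r\le M$,

$$\binom{M+r}{r}\Big/\binom{M+r-1}{r-1}=\frac{M+r}{r}\ge2.$$

Together with (7), this gives

$$\sum_Kw(K)=\sum_{V\in\mathcal V}2^{M-\dim V}\le\binom{2M}{M}\sum_{V\in\mathcal V}\binom{M+\dim V}{\dim V}^{-1}\le D_1(M).\tag{11}$$

Now let $q\ge2$. Fix $V\in\mathcal V$ of dimension $r$, and let $\mathcal P_V$ be the set of pairs $(K,i)$ such that row $i$ of $B_K$ has support space $V$. Deleting that row leaves a $q$-separation of $A/V$. The rows of a separation are linearly independent, so $r\le M-q+1$.

Distinct pairs in $\mathcal P_V$ give inequivalent separations of $A/V$. Indeed, an equivalence in $A/V$ becomes an equivalence in $A$ when the fixed row $b_V$ is adjoined. By Lemma 1, the two pairs then have the same $K$, and $K$ and $V$ determine $i$.

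For $j\ne i$, the number $z_j$ is unchanged in the quotient, since both terms in its definition decrease by $r$. The induction hypothesis and Lemma 3 now give

$$(q-1)!\sum_{(K,i)\in\mathcal P_V}\ \sum_{j\ne i}e^{\theta_{q-1}z_{K,j}}\le D_{q-1}(M-r)\le\frac{D_q(M)\,e^{-\mu(r-k)}}{\binom{M+r}{r}}.\tag{12}$$

Multiply by $e^{\mu(r-k)}$, sum over $V\in\mathcal V$, and apply (7). The result is

$$(q-1)!\sum_K\sum_je^{\theta_{q-1}z_{K,j}}\sum_{i\ne j}e^{\mu(r_{K,i}-k)}\le D_q(M).\tag{13}$$

The dimension of a sum is at most the sum of the dimensions, so

$$\sum_{i\ne j}r_{K,i}\ge M-z_{K,j}=qk-z_{K,j}.$$

Since $\mu\ge0$, the arithmetic–geometric mean inequality shows that the innermost sum in (13) is at least $qe^{-\mu z_{K,j}/q}$. Finally, $\theta_{q-1}-\mu/q\ge\theta_q$ and $z_{K,j}\ge0$. The left side of (13) is therefore at least $q!\sum_Kw(K)$. ∎

*Proof of Theorem 1:* 1) Combine (9) with $w(K)\ge l$.

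2) Merging proportional columns changes neither the separations nor the support spaces. We may thus assume that no two columns are proportional.

Suppose that $k$ is an integer and that $A$ has $lk=M+k$ columns in general position. A nonzero row vanishes on at most $M$ columns, so every support has at least $k$ elements. Each $k$-set is the support of exactly one row up to scale. Up to scaling and order, the $l$-separations thus correspond to the partitions of $lk$ indices into $k$-sets. There are $F(m,l)$ of these, and they are inequivalent by Remark 2.

Conversely, suppose that $N_l(A)=F(m,l)$. Then every $z_{K,j}$ is zero, and equality holds throughout the proof of Theorem 2. Every $V\in\mathcal V$ has dimension $k$. For $q=1$ this follows from $z_{K,j}=0$, and for $q\ge2$ it follows from the strictness in Lemma 3. In particular, $k$ is an integer. The terms of (7) indexed by $\mathcal V$ must sum to one, so

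$$|\mathcal V|=\binom{M+k}{k}=\dim R_k.$$

By (8), evaluation at the points $b_V$, $V\in\mathcal V$, is an isomorphism from $R_k$ to $\mathbb R^{\mathcal V}$.

Let $V\in\mathcal V$, and let $T\subseteq S(b_V)$ index a basis of $V$. Both $f_T$ and $f_V$ vanish at all the other evaluation points, so they are proportional. Unique factorization gives $T=T_V$. Every element of $S(b_V)$ belongs to some such basis, and hence $S(b_V)=T_V$.

For an arbitrary $k$-set $T$, the polynomial $f_T$ is nonzero. It is therefore nonzero at some $b_V$, which forces $T=S(b_V)$. Thus $V\mapsto S(b_V)$ is a bijection from $\mathcal V$ to the $k$-subsets of $\{1,\dots,n\}$. Hence $\binom nk=\binom{M+k}{k}$, and $n=M+k=lk$.

Finally, take any set $U$ of $m$ indices. Its complement has $k-1$ elements. For each $j\in U$, this complement together with $j$ is a support. Some row therefore vanishes on all columns indexed by $U$ except $a_j$. These $m$ columns are linearly independent.

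3) Write $M=qk_0+p$, where $k_0=\lfloor k\rfloor$. Let $A_0$ have $lk_0$ columns in general position in $\mathbb R^{qk_0+1}$. Add new coordinate vectors $u_1,\dots,u_p$, and form $A$ by adjoining the columns

$$a_1+u_t,\quad a_2+u_t\qquad(1\le t\le p).$$

Then $A$ has rank $m$.

Take an $l$-separation of $A_0$ in which the indices $1$ and $2$ lie in different supports, and extend its rows by zero on the $u_t$. This is a separation $B$ of $A$. The sum of any $q$ of its support spaces contains $qk_0$ independent columns of $A_0$ and all the $u_t$. Hence every $z_j(B)$ is zero.

Any separation $B'$ sufficiently close to $B$ has $S(b_i')\supseteq S(b_i)$ for all $i$. Its $j$th row must then vanish on the hyperplane $\sum_{i\ne j}V(b_i)$, so it is proportional to $b_j$. Thus the class of $B$ contains only its scalings and reorderings.

The fraction of partitions into $k_0$-sets that put $1$ and $2$ in different blocks is $(lk_0-k_0)/(lk_0-1)\ge1/2$. Therefore $N_l(A)\ge D_q(qk_0)/(2\,l!)$, and (6) completes the proof. ∎

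## V. NUMBER OF MAXIMUM PARTITIONS

One class may contain separations belonging to many maximum partitions (see Example 2), so partitions require a separate count.

**Theorem 3:** Let $2\le l\le m$. There is a constant $C_l$, depending only on $l$, for which the following statements hold.

1) Every mixing matrix of rank $m$ satisfies $P_l(A)\le l^{lk}/l!$.
2) Every mixing matrix of rank $m$ satisfies $P_l(A)\le C_lF(m,l)$. One may take $C_2=1$.
3) If $m>(l-1)^2$, some mixing matrix of rank $m$ has at least $l^{-l}F(m,l)$ maximum partitions, each with $l$ blocks. Whenever $k$ is an integer, some such matrix has exactly $F(m,l)$ of them.

*Proof:* See Appendix.

In particular, the largest number of two-block maximum partitions at rank $m$ is exactly $\frac12\binom{2m-2}{m-1}$.

**Corollary 1:** Over all mixing matrices of rank $m$, let $P^*(m)$ be the largest number of maximum partitions. Let $N^*(m)$ be the largest number of classes of separations having as many rows as the matrix permits. As $m\to\infty$,

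$$P^*(m)^{1/m}\sim N^*(m)^{1/m}\sim\frac{m}{e\ln m}.$$

*Proof:* For one output, both counts equal one. For $l\ge2$, Theorems 1 and 3 and (6) bound both counts by

$$\frac{l^{lk}}{l!}=\frac{l^M}{l!}\,l^{M/(l-1)}.$$

If $l\le\sqrt m$, this is at most $(2\sqrt m)^m$. If $l>\sqrt m$, the last factor is $e^{o(m)}$ uniformly in $l$. The Bell numbers satisfy [13, Ch. 6]

$$\sum_{l\ge0}\frac{l^m}{l!}=e\,\mathrm{Bell}(m),\qquad \mathrm{Bell}(m)^{1/m}\sim\frac{m}{e\ln m}.$$

This proves the upper estimate.

For the lower estimate, put $k_0=\lfloor\ln m\rfloor$, write $M=qk_0+p$ with $0\le p<k_0$, and set $l=q+1$. Let $A=\operatorname{diag}(A_0,I_p)$, where $A_0$ has $lk_0$ columns in general position in $\mathbb R^{qk_0+1}$.

In any separation, at most $l$ supports meet the columns of $A_0$, and at most $p$ meet the other columns. The largest separations therefore consist of an $l$-separation of $A_0$ together with $p$ single sources. Both counts equal $(lk_0)!/\bigl(l!\,(k_0!)^l\bigr)$. Since $lk_0=m+O(\ln m)$, Stirling's formula shows that the logarithm of this number is $m(\ln m-\ln\ln m-1+o(1))$. ∎

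## VI. EXAMPLES

*1) Example 1:* For $m=9$, Theorem 1 gives the following exact maxima over all mixing matrices with any number of sources.

| Outputs $l$ | Largest number of classes | Source directions in an extremal mixture |
|---|---|---|
| 2 | 6435 | 16 |
| 3 | 5775 | 12 |
| 5 | 945 | 10 |
| 9 | 1 | 9 |

For an extremal matrix, a procedure that returns one separation per trial needs at least this many trials to list all classes.

*2) Example 2:* Let $A$ be $6\times7$ with columns in general position. Its supports are the sets with at least two elements. There are $105$ maximum partitions, with block sizes $2,2,3$. Since $F(6,3)\approx63.7$, the constant $C_3$ in Theorem 3 must exceed one.

Nevertheless, $N_3(A)=1$. By Lemma 1, every separation is equivalent to one whose supports are three pairs. The unused index can be exchanged with any other index by changing one row, and these exchanges connect all choices of three pairs.

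*3) Example 3:* Let

$$A=\operatorname{diag}(U,U),\qquad U=\begin{bmatrix}1&0&1\\0&1&1\end{bmatrix}.$$

A support that meets one copy of $U$ contains at least two of its three columns. The two copies therefore form the unique maximum partition. However, the first output may be $s_1+ts_2+(1+t)s_3$ for any $t\ne0,-1$.

Thus uniqueness of the maximum partition does not force the outputs to be proportional, and the conclusion of [1, Cor. 1] needs an additional hypothesis. That result is not used here. Definition 1 counts this whole family as one class.

## VII. CONCLUSION

The number of classes of $l$-output separations of a rank-$m$ mixture is at most $F(m,l)$, regardless of the number of sources. The bound is attained exactly when $l-1$ divides $m-1$, and all extremal matrices have been identified. For fixed $l$, it also gives the order of magnitude of the largest number of maximum partitions.

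We have not determined the exact largest number of classes when $l-1$ does not divide $m-1$, or the exact largest number of maximum partitions for $l\ge3$. With two or more Gaussian sources, the theorems still count separations with disjoint supports, but there may be other independent outputs.

## APPENDIX
## PROOFS OF LEMMA 3 AND THEOREM 3

*Proof of Lemma 3:* We first treat two small cases. If $q=M=2$, then $r=k=1$ and we take $\mu=0$.

If $q=2$ and $M=3$, the left side of (10) equals $24$ at $r=1$ and $20$ at $r=2$. Take $\mu=\ln(6/5)$, which is less than $2(\theta_1-\theta_2)=\ln(4/3)$. Both inequalities reduce to $\sqrt{480}<D_2(3)=70/\pi$, which is true.

Assume from now on that $q\ge3$ or $M\ge4$. For real $0<r<M$, let $\varphi(r)$ be the logarithm of the left side of (10), with $\binom{M+r}{r}=\prod_{j=1}^M(r+j)/j$. Put $u=(M-r)/(q-1)$. Then $\varphi(k)=\ln D_q(M)$, and

$$\varphi'(r)=\sum_{j=1}^M\frac1{r+j}-\beta(u),\qquad\beta(u)=\frac q{q-1}\bigl(h(qu)-h(u)\bigr).$$

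Choose $\mu=-\varphi'(k)$. Then $\mu=\Lambda(h)$, where

$$\Lambda(f)=\frac q{q-1}\bigl(f(qk)-f(k)\bigr)-\bigl(f((q+1)k)-f(k)\bigr).$$

Comparing secant slopes shows that $\Lambda(f)\ge0$ whenever $f$ is concave. The midpoint inequality for convex functions gives

$$0<-h''(x)=\sum_{j\ge1}\frac2{(x+j)^3}<\frac1{(x+1/2)^2}\qquad(x>0).$$

Hence $h(x)$, $\ln x-h(x)$, and $\ln(x+1/2)-h(x)$ are concave. It follows that

$$0\le\mu\le\Lambda(\ln x)=q(\theta_{q-1}-\theta_q),\qquad\mu\le\Lambda\bigl(\ln(x+1/2)\bigr).\tag{14}$$

Next, use (5), the convexity of $\psi'$, and the identity $\psi'(u)-\psi'(u+1)=u^{-2}$. They give

$$\beta'(u)=\frac1{q-1}\sum_{j=1}^q\bigl(\psi'(u+j/q)-\psi'(u+1)\bigr)\le\frac1{q-1}\sum_{j=1}^q\frac{1-j/q}{u^2}=\frac1{2u^2}.$$

Thus $(\beta(u)-\beta(k))/(u-k)\le1/(2uk)$ for $u\ne k$. Since $r-k=-(q-1)(u-k)$, for $r\ne k$ we have

$$\frac{\varphi'(r)-\varphi'(k)}{r-k}\le-\sum_{j=1}^M\frac1{(r+j)(k+j)}+\frac1{2k(M-r)}.\tag{15}$$

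By Jensen's inequality, the sum is at least $M/Q$, where

$$Q=\Bigl(r+\frac{M+1}2\Bigr)\Bigl(k+\frac{M+1}2\Bigr).$$

Let $c=\max(2,q-1)$. Our assumptions give $k\le M-c$ and $3(q+2)\le8c$. For $0<r\le M-c$,

$$Q\le\tfrac34(M-1)\bigl(k(q+2)+1\bigr)<\tfrac34Mk(q+2)\le2Mk(M-r).$$

The right side of (15) is therefore negative. Consequently, $\varphi(r)+\mu(r-k)$ has its unique maximum on $(0,M-c]$ at $r=k$.

This proves the lemma except when $q=2$, $M\ge4$, and $r=M-1$. In that case,

$$e^{\varphi(M-1)-\varphi(M-2)}=\frac{2M-1}{3(M-1)}<\frac{(M+1)(3M+1)}{(2M+1)^2}\le e^{-\mu}.$$

The strict inequality is equivalent to $M^3-M^2-7M-2>0$, which holds for $M\ge4$. The last inequality comes from (14). Hence (10) at $r=M-2$ implies its strict form at $r=M-1$. ∎

*Proof of Theorem 3:* Order the blocks of a partition as $S_1,\dots,S_l$, and let $b_1,\dots,b_l$ be corresponding rows. Put $W_0=0$. For $1\le i\le q$, define

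$$W_i=V(b_1)+\dots+V(b_i),\qquad r_i=\dim(W_i/W_{i-1}),\qquad d_i=M-\sum_{j<i}r_j.$$

The chain $W_1\subset\dots\subset W_q$ determines the ordered partition. Indeed, a column in a later block $S_t$ cannot lie in $W_i$, because $b_t$ vanishes on $W_i$. Moreover, $W_i/W_{i-1}$ is a support space of $A/W_{i-1}$, which has rank $d_i+1$. Since $b_l$ vanishes on $W_q$, we have $\sum_ir_i\le M$.

Set

$$\xi_i=\frac1{l-i+1},\qquad\lambda_i=\ln\frac{l-i+1}{l-i},\qquad\delta(r)=\sum_{i=1}^q\lambda_i(k-r_i).$$

The $\lambda_i$ are positive, strictly increasing, and sum to $\ln l$. Also, $-\ln(1-\xi_i)=\lambda_i$ and $-\ln\xi_i=\sum_{j\ge i}\lambda_j$. Therefore

$$\omega(r):=\prod_{i=1}^q\xi_i^{r_i}(1-\xi_i)^{d_i}=l^{-M}e^{-\sum_i\lambda_ir_i}=l^{-lk}e^{\delta(r)}.\tag{16}$$

Consider the simplex

$$\Delta=\Bigl\{r\in\mathbb R^q:\ r_1\ge\dots\ge r_q\ge0,\ \sum_ir_i\le M\Bigr\}.$$

Its vertices are $0$ and, for $1\le j\le q$, the vector whose first $j$ coordinates are $M/j$ and whose other coordinates vanish. The affine function $\delta$ is zero at the vertex $(k,\dots,k)$ and positive at all other vertices. Checking at the vertices and using convexity gives

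$$\delta(r)\ge c_l\sum_i|r_i-k|\qquad(r\in\Delta)\tag{17}$$

for some $c_l>0$. By scaling, $c_l$ does not depend on $M$.

1) For a matrix of rank $d+1$ and $0<\xi<1$, the first part of Lemma 2 gives

$$\sum_V\xi^{\dim V}=(1-\xi)\sum_{t\ge0}\xi^t\,\#\{V:\dim V\le t\}\le(1-\xi)\sum_{t\ge0}\binom{d+t}{t}\xi^t=(1-\xi)^{-d},$$

where $V$ ranges over all support spaces. Apply this successively to the choices of $W_q,\dots,W_1$. The sum of $\omega(r)$ over all ordered partitions is then at most one.

Moving a block one position earlier cannot decrease its contribution to the dimension. Thus the average of $r$ over the $l!$ orderings of a fixed partition belongs to $\Delta$. By (16), (17), and Jensen's inequality, these orderings have total weight at least $l!\,l^{-lk}$. This proves 1).

2) For $l=2$, an ordered partition is determined by a support space of dimension at most $M$. Lemma 2 gives $2P_2(A)\le\binom{2M}{M}$.

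For general $l$, order each partition greedily, always choosing next a block that increases the dimension most. Then $r\in\Delta$. By Lemma 2, the number of ordered partitions with a given $r$ is at most

$$\prod_i\binom{d_i+r_i}{r_i}=l^{lk}e^{-\delta(r)}\prod_i\left[\binom{d_i+r_i}{r_i}\xi_i^{r_i}(1-\xi_i)^{d_i}\right].$$

Each bracket is a binomial probability with a fixed success parameter, so it is $O_l\bigl((d_i+r_i+1)^{-1/2}\bigr)$. Since $k\le(r_i+1)(1+|r_i-k|)$, it is also $O_l\bigl(k^{-1/2}(1+|r_i-k|)^{1/2}\bigr)$. Summing over $r$ and using (17), we obtain

$$P_l(A)\le O_l(1)\,l^{lk}k^{-q/2}\Bigl(\sum_{t\in\mathbb Z}(1+|t-k|)^{1/2}e^{-c_l|t-k|}\Bigr)^q.$$

The last sum is bounded uniformly in $k$. By Stirling's formula, $F(m,l)$ is within a factor depending only on $l$ of $l^{lk}k^{-q/2}$ for all $k\ge1$. This proves 2).

3) Write $M=qk_0+p$ with $k_0=\lfloor k\rfloor$. Under either hypothesis, $p<k_0$. Take $n=M+k_0=lk_0+p$ columns in general position in $\mathbb R^m$.

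Every support has at least $k_0$ elements, and every $k_0$-set is a support. A union of supports is also a support, by taking a generic linear combination of the corresponding rows. Hence the supports are exactly the sets with at least $k_0$ elements.

Since $lk_0\le n<(l+1)k_0$, the maximum partitions have $l$ blocks. Partition the first $lk_0$ indices into $k_0$-sets, and add the remaining $p$ indices to the block containing $1$. This gives $D_q(qk_0)/l!$ distinct maximum partitions, which is at least $l^{-l}F(m,l)$ by (6). If $p=0$, these are all the maximum partitions, and their number is $F(m,l)$. ∎

## REFERENCES

[1] D. Liu, S. Hu, and H. Zhang, "Simultaneous blind separation of instantaneous mixtures with arbitrary rank," *IEEE Trans. Circuits Syst. I*, vol. 53, pp. 2287–2298, 2006.

[2] X.-R. Cao and R.-W. Liu, "General approach to blind source separation," *IEEE Trans. Signal Process.*, vol. 44, pp. 562–571, 1996.

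[3] Y. Li and J. Wang, "Sequential blind extraction of instantaneously mixed sources," *IEEE Trans. Signal Process.*, vol. 50, pp. 997–1006, 2002.

[4] P. Comon, "Independent component analysis, a new concept?," *Signal Process.*, vol. 36, pp. 287–314, 1994.

[5] J. Eriksson and V. Koivunen, "Identifiability, separability, and uniqueness of linear ICA models," *IEEE Signal Process. Lett.*, vol. 11, pp. 601–604, 2004.

[6] K. Wang and A. Seigal, "Identifiability of overcomplete independent component analysis," *Bernoulli*, vol. 32, pp. 1713–1736, 2026; arXiv:2401.14709.

[7] W. Fulton, *Intersection Theory*, 2nd ed. Berlin: Springer, 1998.

[8] Z. Liu, L. Feng, and T. Wu, "Bollobás-type inequalities for subspaces via weight invariance," arXiv:2603.25007, 2026.

[9] K. C. Chung and T. H. Yao, "On lattices admitting unique Lagrange interpolations," *SIAM J. Numer. Anal.*, vol. 14, pp. 735–743, 1977.

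[10] D. Lubell, "A short proof of Sperner's lemma," *J. Combin. Theory*, vol. 1, p. 299, 1966.

[11] F. S. Macaulay, "Some properties of enumeration in the theory of modular systems," *Proc. London Math. Soc.*, vol. 26, pp. 531–555, 1927.

[12] Z. Huang and S. Wang, "Füredi's conjecture and a sharp strengthening," arXiv:2609.11742, 2026.

[13] N. G. de Bruijn, *Asymptotic Methods in Analysis*. Amsterdam: North-Holland, 1958.
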